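\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title[Local Correlations of Growing Order in CUE]{Gaussian Fluctuation for Local Correlations in CUE Breaks Down at Order $\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Soshnikov proved that smoothed local $(n+1)$-point correlation sums of the $N\times N$ Circular Unitary Ensemble have Gaussian fluctuation for every fixed $n$. We determine how fast $n$ may tend to infinity. For nonnegative test functions of bounded range that satisfy a mild lower bound, including all tensor powers of a nonnegative bump, the standardized sum is asymptotically Gaussian if $n\le(1-\eps)\log N$ and tends to zero in probability if $n\geq(1+\eps)\log N$. For tensor powers of a smooth bump whose only maximum is at the origin and has finite order, no other normalization restores the Gaussian limit. The limit is stable of index $2/\lambda$ if $n/\log N\to\lambda\in(1,\infty)$, and no affine normalization gives a nondegenerate limit if $n/\log N\to\infty$.
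\end{abstract}
\maketitle

\section{Introduction and Formulation of the Main Results.}

The eigenangles of a Haar distributed $N\times N$ unitary matrix form the Circular Unitary Ensemble (CUE). Their joint density on $[0,2\pi)^N$ is
\[
\frac{1}{(2\pi)^N N!}\prod_{1\le j<k\le N}|e^{i\theta_j}-e^{i\theta_k}|^2 .
\]
Write $(\theta-\theta')_c$ for the representative of $\theta-\theta'$ in $[-\pi,\pi)$. A compactly supported function $f$ on $\R^n$ defines the local correlation sum
\begin{equation}\label{S}
S_N(f)=\sum_{1\le j_1,\dots,j_{n+1}\le N} f\big(N(\theta_{j_2}-\theta_{j_1})_c,\dots,N(\theta_{j_{n+1}}-\theta_{j_1})_c\big).
\end{equation}
We denote by $S_N^*(f)$ the same sum taken over distinct indices. These are the CUE counterparts of the sums over zeros of the Riemann zeta function studied by Montgomery \cite{M} and by Rudnick and Sarnak \cite{RS}.

The fluctuation of (\ref{S}) for $n=1$ was found by Aguirre, Soshnikov and Sumpter \cite{ASS}. Soshnikov then treated every fixed order.

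\begin{thm}[\cite{S22}]\label{old}
Fix $n\geq1$ and a symmetric $f\in C_c^\infty(\R^n)$. Then $(S_N(f)-\E S_N(f))/\sqrt N$ converges in distribution, and with all moments, to a centered Gaussian random variable.
\end{thm}

Related central limit theorems are known for level spacings \cite{S98}, for mesoscopic pair statistics \cite{AS}, and for local $U$-statistics of determinantal processes with rapidly decaying kernels \cite{BYY,CXY}. The $U$-statistics in these works have fixed order. In this paper we ask how far Theorem \ref{old} extends when $n$ grows with $N$. We know of no earlier result on this question.

\begin{definition}\label{adm}
A sequence of Borel functions $f_n:\R^n\to[0,1]$ is \emph{admissible} if

(a) there is $R\ge1$ such that every $f_n$ vanishes outside $[-R,R]^n$;

(b) for each $\eps>0$ there is an interval $I$ of positive length such that $f_n\geq e^{-\eps n}$ on $I^n$ for all large $n$.
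\end{definition}

The basic example is $f_n(x)=\phi(x_1)\cdots\phi(x_n)$, where $\phi\geq0$ is continuous, has compact support, and is scaled so that $\max\phi=1$. In this case
\begin{equation}\label{power}
S_N(f_n)=\sum_{j=1}^N\Big(\sum_{k=1}^N\phi\big(N(\theta_k-\theta_j)_c\big)\Big)^n .
\end{equation}
For $u>0$ let $\ell(u)>1$ be the solution of $\ell^2\log\ell=u$, and put
\[
\kappa_N=\ell(\log N)\sim\sqrt{2\log N/\log\log N}.
\]
Our first result locates the threshold, which is the same for all admissible sequences.

\begin{thm}\label{main1}
Let $(f_n)$ be admissible, let $n=n_N\to\infty$, and set
\[
W_N=\frac{S_N(f_n)-\E S_N(f_n)}{\sqrt{\var S_N(f_n)}}.
\]

(i) If $\limsup n/\log N<1$, then $W_N$ converges in distribution to $N(0,1)$.

(ii) If $\liminf n/\log N>1$, then $\E|W_N|\to0$.

(iii) If $n/\log N\to\lambda\in(0,1)$, then $\E|W_N|^m\to\infty$ for every real $m>2$ such that $\lambda>\frac{m-2}{m\log(m/2)}$.

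(iv) For distinct indices the threshold is $\kappa_N$. The standardized sum $S_N^*(f_n)$ converges in distribution to $N(0,1)$ if $\limsup n/\kappa_N<1$, whereas $\Prob(S_N^*(f_n)=0)\to1$ if $\liminf n/\kappa_N>1$.
\end{thm}

The condition in (iii) holds for all large $m$. Thus the convergence of all moments, on which the proof in \cite{S22} rests, fails as soon as $n$ is a positive multiple of $\log N$.

Part (ii) leaves open whether another centering and scaling could give a Gaussian limit. The second result rules this out for the sums (\ref{power}) with a peaked $\phi$, and it identifies the limits.

\begin{thm}\label{main2}
Let $\phi\in C_c^\infty(\R)$ satisfy $0\le\phi\le1$. Assume that $1-\phi$ vanishes only at the origin and that this zero has finite order. Let $S_N$ be the sum (\ref{power}), where $n\to\infty$ and $n/\log N\to\lambda\in[0,\infty]$. There are real $a_N$ and positive $b_N$ such that the following holds.

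(i) If $\lambda\le1$, then $(S_N-a_N)/b_N$ converges in distribution to $N(0,1)$.

(ii) If $1<\lambda<\infty$, then $(S_N-a_N)/b_N$ converges in distribution to the totally skewed stable law of index $\alpha=2/\lambda$ with characteristic function
\begin{equation}\label{stable}
\exp\int_0^\infty\big(e^{itu}-1-itu\one_{\{u\le1\}}\big)\,\alpha u^{-\alpha-1}\,du .
\end{equation}

(iii) If $\lambda=\infty$, then $\Prob\big((S_N/b_N)^{2\log N/n}\le u\big)\to e^{-1/u}$ for all $u>0$, and no affine normalization of $S_N$ has a nondegenerate limit.

In (ii) and (iii) one has $b_N^{1/n}\sim\kappa_N$. For an arbitrary sequence $n\to\infty$, some affine normalization of $S_N$ converges in distribution to $N(0,1)$ if and only if $\limsup n/\log N\le1$.
\end{thm}

\begin{remark}
We make no claim about $W_N$ itself when $n\sim\log N$. Nor do we claim Theorem \ref{main2} for bumps with a flat top.
\end{remark}

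The threshold has a simple heuristic explanation. A microscopic arc contains $k$ eigenvalues with probability about $e^{-k^2\log k}$; for the $\mathrm{Sine}_\beta$ process such overcrowding estimates are due to Holcomb and Valk\'o \cite{HV}. These eigenvalues contribute about $k^n$ to (\ref{S}). The variance therefore comes from clusters with $k^2\log k\approx n$, and there are about $Ne^{-n}$ of them.

A passage from Gaussian to stable limits by this mechanism is well known for independent summands. See Bovier, Kurkova and L\"owe \cite{BKL} and Ben Arous, Bogachev and Molchanov \cite{BBM}, and see \cite{BIJM} for a recent example in stochastic geometry. Two further ingredients are needed for the CUE. The first is a decoupling estimate that is uniform in the size of the clusters (Proposition \ref{poisson}). It follows the coupling form of the Chen--Stein method \cite{BHJ}, which Otto \cite{O} applied to determinantal processes through their Palm measures. The second is a ratio limit theorem for the tail of the contribution of one cluster (Proposition \ref{tail}). Logarithmic asymptotics are too crude for this purpose, and we use a dilation argument instead.

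Section 2 collects bounds on correlation functions. Section 3 contains the decoupling estimate and the asymptotics of the mean and variance. Theorems \ref{main1} and \ref{main2} are proved in Sections 4 and 5. Constants $C$ may change from line to line. They may depend on the test functions and on auxiliary parameters that have been fixed, but never on $N$, $n$ or $k$. We always take $N$ large compared with $R$.

\section{Preliminary Facts.}

Let $\xi=\{N\theta_1,\dots,N\theta_N\}$, viewed as a subset of $\T_N=\R/2\pi N\mathbb Z$. The vectors
\[
e_x=(2\pi N)^{-1/2}\big(e^{ijx/N}\big)_{j=0}^{N-1}\in\mathbb C^N
\]
satisfy $\|e_x\|^2=1/2\pi$ and $\int_{\T_N}e_xe_x^*\,dx=\mathrm{Id}$. The process $\xi$ is determinantal, and its correlation functions are the Gram determinants
\[
\rho(Q)=\det\big(\langle e_x,e_y\rangle\big)_{x,y\in Q}.
\]
A \emph{cluster} is a nonempty subset $Q\subset\T_N$ with at most $N$ points and diameter at most $2R$. We also write $\rho$ for the measure on clusters that equals $\frac1{k!}\rho(x_1,\dots,x_k)\,dx$ on $k$-point sets. For a bounded Borel function $g$ on clusters, put
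\[
U(g)=U(g,\xi)=\sum_{Q\subset\xi}g(Q),\qquad\text{so that}\qquad \E U(g)=\int g\,d\rho .
\]

Let $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Define $c_k=c_{k,N}$ by
\[
c_1=\frac1{2\pi},\qquad \frac{c_{k+1}}{c_k}=\frac{k!^2}{2\pi(2k)!(2k+1)!}\prod_{i=1}^k\Big(1-\frac{i^2}{N^2}\Big).
\]
By Stirling's formula, for $k\le N/2$,
\begin{equation}\label{ck}
c_{k+1}/c_k=e^{-2k\log k+O(k)},\qquad c_k=e^{-k^2\log k+O(k^2)}.
\end{equation}
The upper bounds hold for all $k\le N$.

\begin{lemma}\label{vdm}
Let $2\le k\le N$, and let $x_1,\dots,x_k$ be real numbers with average $\bar x$. Then
\[
\Big(1-\frac1{3k}\sum_{i=1}^k(x_i-\bar x)^2\Big)c_k\Delta(x)^2\le\rho(x_1,\dots,x_k)\le c_k\Delta(x)^2 .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\rho(x)=(2\pi N)^{-k}\sum_t|\det(e^{ix_at_b})|^2$, where $t$ runs over the $k$-point subsets of $\{0,\frac1N,\dots,\frac{N-1}N\}$. Let $X$ and $T$ be the diagonal matrices with entries $x_a$ and $t_b$. Let $Y=\tr(X\Omega T\Omega^*)$, where $\Omega$ is Haar distributed in $U(k)$. The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} gives
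\[
|\det(e^{ix_at_b})|=\frac{|\Delta(x)\Delta(t)|}{\prod_{j<k}j!}\,|\E e^{iY}| .
\]
For an independent copy $Y'$ we have $1\geq|\E e^{iY}|^2=\E\cos(Y-Y')\geq1-\var Y$. Conjugation acts irreducibly on the traceless Hermitian matrices, so
\[
\var Y=\frac{\sum(x_a-\bar x)^2\sum(t_b-\bar t)^2}{k^2-1}\le\frac{k}{4(k^2-1)}\sum(x_a-\bar x)^2\le\frac1{3k}\sum(x_a-\bar x)^2 .
\]
Finally, $N^{-k}\sum_t\Delta(t)^2$ is the product of the squared norms of the first $k$ monic orthogonal polynomials for the uniform law on $\{0,\dots,\frac{N-1}N\}$. These are the discrete Chebyshev polynomials, and the $j$-th squared norm is $\frac{j!^4}{(2j)!(2j+1)!}\prod_{i\le j}(1-i^2/N^2)$; see \cite[Section 2.8]{Sz}. This gives the constant $c_k$.
\end{proof}

In particular,
\begin{equation}\label{mass}
\rho\{Q:|Q|=k\}\le Ne^{-k^2\log k+Ck^2},
\end{equation}
and the total mass of $\rho$ is at most $CN$. For lower bounds we use the extremal property of the Legendre polynomials. If $p$ is monic of degree $j$ and $I$ is an interval, then
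\begin{equation}\label{leg}
\int_I p^2\geq\frac{j!^4\,|I|^{2j+1}}{(2j)!(2j+1)!}\geq\Big(\frac{|I|}4\Big)^{2j+1},\qquad\text{hence}\qquad \int_{I^{k-1}}\Delta(0,z)^2\,dz\geq\Big(\frac{|I|}4\Big)^{k^2-1}.
\end{equation}

Let $P_Q$ be the orthogonal projection onto the span of the vectors $e_x$, $x\in Q$.

\begin{lemma}\label{gram}
Let $Q$ and $Q'$ be disjoint clusters and let $k=|Q|$.

(i) $1-\tr(P_QP_{Q'})\le\rho(Q\cup Q')/(\rho(Q)\rho(Q'))\le1$.

(ii) If $Q\cup\{x\}$ lies in an arc of length $D$, then $\rho(Q\cup\{x\})/\rho(Q)\le D^{2k}/k!^2$.

(iii) $\rho(Q)P_Q\le k\sum_{x\in Q}e_xe_x^*$ in the sense of quadratic forms.
\end{lemma}

\begin{proof}
(i) By the Schur complement formula, the ratio equals $\det(\mathrm{Id}-P_{Q'}P_QP_{Q'})$. The eigenvalues of $P_{Q'}P_QP_{Q'}$ lie in $[0,1]$.

(ii) The ratio is the squared distance from $e_x$ to the range of $P_Q$. Approximate $e_x$ by the Lagrange interpolant of $y\mapsto e_y$ with nodes $Q$. All derivatives of this map have norm at most $1$, so the error is at most $D^k/k!$.

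(iii) Let $F$ be the matrix with columns $e_x$, $x\in Q$, and let $G=F^*F$. Then $\rho(Q)P_Q=F(\det G\cdot G^{-1})F^*$. The middle matrix is positive, and by Hadamard's inequality its trace $\sum_{x\in Q}\rho(Q\setminus\{x\})$ is at most $k$.
\end{proof}

The reduced Palm process $\xi^Q$ is characterized by
\begin{equation}\label{palm}
\E\sum_{Q\subset\xi}H(Q,\xi)=\int\E H(Q,\xi^Q\cup Q)\,d\rho(Q).
\end{equation}
Its correlation functions are $\rho(Q\cup\cdot)/\rho(Q)$, so it is determinantal with kernel $\langle(\mathrm{Id}-P_Q)e_x,e_y\rangle$; see \cite{ST}.

If two locally trace class Hermitian kernels satisfy $0\le K_1\le K_2\le\mathrm{Id}$, then the determinantal process of $K_1$ is stochastically dominated by that of $K_2$. See \cite[Theorem 3]{G} for strict contractions with continuous kernels and \cite[Section 3.7]{L} for the general case. By Strassen's theorem, for each $Q$ we can therefore couple the two processes so that
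\begin{equation}\label{couple}
\xi^Q\subset\xi .
\end{equation}

\section{Expectation and Variance.}

We first show that large clusters behave like the points of a Poisson process. Put
\[
v(g)=\int g^2\,d\rho,\qquad \omega(g)=\int2^{-|Q|}g(Q)^2\,d\rho(Q).
\]

\begin{prop}\label{poisson}
There is a constant $C$, depending only on $R$, such that for every bounded real Borel function $g$ on clusters and every real $t$,
\begin{gather}
|\var U(g)-v(g)|\le C\omega(g),\label{var}\\
\Big|\E e^{itU(g)}-\exp\int(e^{itg}-1)\,d\rho\Big|\le Ct^2e^{t^2v(g)/2}\omega(g).\label{chf}
\end{gather}
If $g\geq0$, then in addition, for every cluster $Q$,
\begin{equation}\label{shift}
\E U(g,\xi^Q\cup Q)-\E U(g)\geq g(Q)-C\sqrt{|Q|\,v(g)} .
\end{equation}
\end{prop}

\begin{proof}
Use the coupling (\ref{couple}) and write
\[
U(g,\xi^Q\cup Q)=g(Q)+U(g,\xi)+D_Q .
\]
The clusters $Q'\neq Q$ in $\xi^Q\cup Q$ that meet $Q$ contribute one part of $D_Q$. Let $O_Q$ be the sum of $|g(Q')|$ over these clusters. The other part is $U(g,\xi^Q)-U(g,\xi)$. With $A=\int|g(Q')|P_{Q'}\,d\rho(Q')$, the inclusion (\ref{couple}) and Lemma \ref{gram}(i) give
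\begin{equation}\label{far}
\E|U(g,\xi)-U(g,\xi^Q)|\le\E U(|g|,\xi)-\E U(|g|,\xi^Q)\le\tr(P_QA).
\end{equation}
We claim that
\begin{equation}\label{claim}
\tr A^2\le C\omega(g),\qquad\int|g(Q)|\,\E O_Q\,d\rho(Q)\le C\omega(g).
\end{equation}

For the first bound, let $w_Q=2^{-|Q|}/|Q|$ and $B=\int w_Q^{-1}P_Q\,d\rho(Q)$. Lemma \ref{gram}(iii) and the identity $\int e_xe_x^*\,dx=\mathrm{Id}$ show that
\[
B\le\sum_{k\geq1}\frac{k^32^k(4R)^{k-1}}{k!}\,\mathrm{Id}\le C\,\mathrm{Id}.
\]
Since $2|g(Q)g(Q')|\le g(Q)^2w_Q/w_{Q'}+g(Q')^2w_{Q'}/w_Q$, we obtain
\[
\tr A^2\le\int g(Q)^2w_Q\tr(P_QB)\,d\rho(Q)\le C\omega(g).
\]

By (\ref{palm}), the second quantity in (\ref{claim}) is $\E\sum|g(Q)g(Q')|$, summed over ordered pairs of distinct intersecting clusters in $\xi$. Set $w(Q,Q')=4^{-|Q|}$ if $Q'\subset Q$, set $w(Q,Q')=4^{|Q'|}$ if $Q\subset Q'$, and set $w(Q,Q')=1$ otherwise. Then $w(Q,Q')w(Q',Q)=1$, so the quantity is at most $\E\sum g(Q)^2w(Q,Q')$.

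Fix $Q$ with $k$ points. The proper subsets of $Q$ have total weight at most $2^{-k}$. Any other $Q'$ has weight at most $4^{|Q'|}$. It is the union of a subset of $Q$ and a nonempty subset of $\xi^Q\cap J$, where $J\supset Q$ is a fixed arc of length $8R$. By Lemma \ref{gram}(ii), the expected size of $\xi^Q\cap J$ is at most $\mu_k=(8R)^{2k+1}/k!^2$. By Hadamard's inequality, the expected number of its $j$-point subsets is at most $\mu_k^j/j!$. The expected total weight of these $Q'$ is thus at most $5^k(e^{4\mu_k}-1)\le C2^{-k}$. This proves (\ref{claim}).

From (\ref{far}) and (\ref{claim}) we get $\int|g(Q)|\,\E|D_Q|\,d\rho\le C\omega(g)$. By (\ref{palm}),
\[
\E U(g)^2=v(g)+(\E U(g))^2+\int g(Q)\,\E D_Q\,d\rho ,
\]
and (\ref{var}) follows. Next let $\psi(t)=\E e^{itU(g)}$ and $\Lambda(t)=\int(e^{itg}-1)\,d\rho$. Again by (\ref{palm}),
\[
|\psi'(t)-\Lambda'(t)\psi(t)|=\Big|\int g(Q)e^{itg(Q)}\,\E\big[e^{itU(g)}(e^{itD_Q}-1)\big]\,d\rho\Big|\le C|t|\,\omega(g).
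\]
We have $\psi(t)-e^{\Lambda(t)}=\int_0^te^{\Lambda(t)-\Lambda(u)}(\psi'-\Lambda'\psi)(u)\,du$ and $-u^2v(g)/2\le\operatorname{Re}\Lambda(u)\le0$. This gives (\ref{chf}). Finally, if $g\geq0$, then $\E D_Q\geq-\tr(P_QA)\geq-(|Q|\tr A^2)^{1/2}$, which gives (\ref{shift}).
\end{proof}

\begin{cor}\label{lind}
Let $g=g_N$ satisfy $v(g)>0$, $\omega(g)=o(v(g))$, and $\int g^2\one_{\{g^2>\eps v(g)\}}\,d\rho=o(v(g))$ for every $\eps>0$. Then $\var U(g)\sim v(g)$, and $(U(g)-\E U(g))/\sqrt{v(g)}$ converges in distribution to $N(0,1)$.
\end{cor}

\begin{proof}
Apply Proposition \ref{poisson} to $h=g/\sqrt{v(g)}$. The last hypothesis implies that $\int(e^{ith}-1-ith)\,d\rho\to-t^2/2$.
\end{proof}

Now let $(f_n)$ be admissible. Group the terms of (\ref{S}) according to the set of eigenvalues that they involve. This gives $S_N(f_n)=U(g)$, where from now on
\begin{equation}\label{g}
g(Q)=\sum_{\substack{(x_0,\dots,x_n)\in Q^{n+1}\\ \{x_0,\dots,x_n\}=Q}}f_n(x_1-x_0,\dots,x_n-x_0).
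\end{equation}
Clearly $0\le g(Q)\le|Q|^{n+1}$.

\begin{lemma}\label{lower}
Fix $\eps>0$. For all large $n$ and $k$ with $k\le N/2$ there is a family $\mathcal A_k$ of $k$-point clusters such that $\rho(\mathcal A_k)\geq Ne^{-k^2\log k-Ck^2}$ and, on $\mathcal A_k$,
\[
g\geq e^{-2\eps n}k^n\quad\text{if }k\le\sqrt n,\qquad\qquad g\geq e^{-\eps n}\quad\text{if }k=n+1 .
\]
\end{lemma}

\begin{proof}
Take $I$ from Definition \ref{adm} with $|I|\le1$. Let $\mathcal A_k$ consist of the sets $\{y,y+z_1,\dots,y+z_{k-1}\}$ with all $z_i\in I$. For such sets the first factor in Lemma \ref{vdm} is at least $1-\frac13(1+R^2/k)\geq\frac12$. The bound on $\rho(\mathcal A_k)$ now follows from (\ref{ck}) and (\ref{leg}).

The terms of (\ref{g}) with $x_0=y$ show that $g$ is at least $e^{-\eps n}$ times the number of surjections from an $n$-point set onto a $(k-1)$-point set. This number is positive for $k=n+1$. For large $k\le\sqrt n$ it is at least $(k-1)^n(1-ke^{-n/k})\geq e^{-\eps n}k^n$.
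\end{proof}

\begin{lemma}\label{moments}
Let $n\to\infty$ with $n=O(\log N)$. For $p=1,2$ put $k_p=\ell(pn/2)$. Then
\[
\int g^p\,d\rho=Nk_p^{pn}e^{-pn/2+o(n)},
\]
and for each $\eps>0$ the clusters with $\big||Q|/k_p-1\big|>\eps$ contribute a fraction $o(1)$ of the integral. In particular,
\[
\E S_N(f_n)=Nk_1^{n}e^{-n/2+o(n)},\qquad\var S_N(f_n)\sim v(g)=Nk_2^{2n}e^{-n+o(n)}.
\]
\end{lemma}

\begin{proof}
Write $k=yk_p$ and note that $k_p^2=o(n)$. By (\ref{mass}), the $k$-point clusters contribute at most
\[
Nk^{p(n+1)}e^{-k^2\log k+Ck^2}\le Nk_p^{pn}\exp\Big(pn\Big[\log y-\frac{y^2}2+o(1)(1+y^2)\Big]\Big),
\]
uniformly in $k\geq1$. The function $\log y-y^2/2$ attains its maximum $-1/2$ at $y=1$. For $|y-1|>\eps$ it is at most $-1/2-\delta(1+y^2)$, with $\delta=\delta(\eps)>0$. Summing over $k$ gives the upper bounds. Lemma \ref{lower} with $k=\lfloor k_p\rfloor$ gives the matching lower bound. Since $k_2\to\infty$, we have $\omega(g)=o(v(g))$, and (\ref{var}) applies.
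\end{proof}

\section{Proof of Theorem \ref{main1}.}

We write $v=v(g)$ and $\kappa=\kappa_N$.

\begin{proof}[Proof of (i)]
By Lemma \ref{moments}, all but a fraction $o(1)$ of $v$ comes from clusters with $|Q|\le(1+\eps)k_2$. On these clusters
\[
g^2/v\le N^{-1}e^{(1+2\eps)n+o(n)},
\]
which tends to zero if $\eps$ is small. We have also seen that $\omega(g)=o(v)$. Corollary \ref{lind} finishes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $1<y_1<y_2$ with $y_2^2<\liminf n/\log N$. Split $g=g_1+g_2$, where $g_1=g\one_{\{|Q|\le y_1\kappa\}}$, and let
\[
H(y)=2\log y-y^2\,\frac{\log N}{n} .
\]
For large $N$ this function increases on $(0,y_2]$, and $H(y_2)-H(y_1)$ is bounded below by a positive constant. Since $\kappa^2=o(n)$, the bound (\ref{mass}) and Lemma \ref{lower} with $k=\lfloor y_2\kappa\rfloor$ give
\[
v(g_1)\le N\kappa^{2n}e^{nH(y_1)+o(n)},\qquad v\geq N\kappa^{2n}e^{nH(y_2)-o(n)}.
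\]
Thus $v(g_1)=o(v)$. Consequently $\omega(g)\le v(g_1)+2^{-y_1\kappa}v=o(v)$, and $\var U(g)\sim v$.

By (\ref{mass}), $\rho\{|Q|>y_1\kappa\}\to0$. Using (\ref{var}) and the Cauchy--Schwarz inequality, we conclude that
\[
\E|U(g)-\E U(g)|\le\sqrt{\var U(g_1)}+2\int g_2\,d\rho\le C\sqrt{v(g_1)}+2\sqrt{v\,\rho\{|Q|>y_1\kappa\}}=o(\sqrt v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Apply Lemma \ref{lower} with $k=\lfloor k_2\sqrt{m/2}\rfloor$, and put $B=e^{-2\eps n}k^n$. That lemma and (\ref{mass}) give $\rho(\mathcal A_k)=Ne^{-mn/2+o(n)}$. This tends to zero, because $\lambda>\frac{m-2}{m\log(m/2)}\geq\frac2m$. By Lemma \ref{moments},
\begin{equation}\label{blow}
B^m\rho(\mathcal A_k)\,v^{-m/2}=N^{1-m/2}(m/2)^{mn/2}e^{-2\eps mn+o(n)}.
\end{equation}
For small $\eps$ the right side grows exponentially in $n$. In particular $\sqrt{kv}=o(B)$.

Let $Z=U(\one_{\mathcal A_k})$. By (\ref{palm}) and (\ref{shift}),
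\[
\E\big[Z\,(U(g)-\E U(g))\big]\geq\tfrac12B\rho(\mathcal A_k).
\]
The variable $Z$ is a nonnegative integer, so (\ref{var}) gives $\E Z^{m/(m-1)}\le\E Z^2\le C\rho(\mathcal A_k)$. H\"older's inequality now yields $\E|U(g)-\E U(g)|^m\geq C^{-1}B^m\rho(\mathcal A_k)$, and (\ref{blow}) completes the proof.
\end{proof}

\begin{proof}[Proof of (iv)]
We have $S_N^*(f_n)=U(g^*)$ with $g^*=g\one_{\{|Q|=n+1\}}$, and $\omega(g^*)=2^{-n-1}v(g^*)$. If $\limsup n/\kappa<1$, Lemma \ref{lower} gives $v(g^*)\geq N^\delta$ for some $\delta>0$, while $g^*\le(n+1)!=N^{o(1)}$. So Corollary \ref{lind} applies. If $\liminf n/\kappa>1$, then by (\ref{mass}) the expected number of clusters in $\xi$ with $n+1$ points tends to zero.
\end{proof}

\section{Proof of Theorem \ref{main2}.}

Let $V=1-\phi$, and let $d\geq2$ be the order of its zero at the origin. Then $zV'(z)/V(z)\to d$ as $z\to0$. The function $g$ is given by (\ref{g}) with $f_n(x)=\prod\phi(x_i)$. Set
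\[
p(x)=\frac1{2\pi N}\,\rho\{g>x^n\}=\sum_k\frac1{k!}\int_{\R^{k-1}}\one_{\{g(0,z)>x^n\}}\,\rho(0,z)\,dz ,
\]
where we identify clusters containing $0$ with subsets of $[-2R,2R]$. The main step is the following.

\begin{prop}\label{tail}
Let $x\to\infty$, and let $n$ and $N$ vary with $x$ in any way such that $n\geq x^2$ and $N\geq10x$. Then $\log p(x)\sim-x^2\log x$, and
\[
p\Big(x+\frac{t}{x\log x}\Big)\Big/p(x)\to e^{-2t}
\]
locally uniformly in $t\in\R$.
\end{prop}

Fix $0<\eps<1/30$. Choose $0<r<\eps$ so small that
\begin{equation}\label{r}
\phi(z)\geq\tfrac12\quad\text{and}\quad(1-\eps)d\le zV'(z)/V(z)\le(1+\eps)d\qquad\text{for }0<|z|\le4r .
\end{equation}
Define
\[
I_k(s)=\int_{[-R,R]^{k-1}}\one_{\{\sum V(z_i)<s\}}\,\Delta(0,z)^2\,dz ,
\]
and let $I_k^r(s)$ be the same integral over $[-r,r]^{k-1}$. Integrating over one additional point, we find that for each fixed $\eta>0$,
\begin{equation}\label{add}
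I_{k+1}(s)\le C^kI_k(s),\qquad I_k(s)\le C^kI_{k+1}(s+\eta).
\end{equation}
For the second bound, confine the new point to an interval on which $V<\eta$ and use (\ref{leg}). The substitution $z\mapsto\tau z$ and (\ref{r}) give
\begin{equation}\label{dil}
I_k(\tau^{(1\pm\eps)d}s)\geq\tau^{k^2-1}I_k^r(s),
\end{equation}
with the plus sign for $1\le\tau\le2$ and the minus sign for $0<\tau\le1$.

\begin{lemma}\label{out}
There are $\gamma\in(0,\eps)$ and $\delta>0$ such that, for large $k$ and $0<s\le s'\le\min(2s,\gamma k)$,
\begin{gather}
I_k(s)-I_k^r(s)\le e^{-\delta k^2/s}I_k(s),\label{outlier}\\
\frac12\Big(\frac{s'}s\Big)^{\frac{k^2-1}{(1+\eps)d}}\le\frac{I_k(s')}{I_k(s)}\le2\Big(\frac{s'}s\Big)^{\frac{k^2}{(1-\eps)d}}.\label{growth}
\end{gather}
\end{lemma}

\begin{proof}
Let $V_0=\min_{r\le|z|\le R}V(z)>0$. Consider the part of $I_k(s)$ in which exactly $m\geq1$ coordinates lie outside $[-r,r]$. It vanishes unless $mV_0<s$, and then $m\le k/2$ if $\gamma\le V_0/2$. Define $\tau\in(1,2)$ by $\tau^{(1+\eps)d}=1+mV_0/(2s)$. By (\ref{dil}), and by (\ref{add}) applied $m$ times with $\eta=V_0/2$, this part is at most
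\[
C^{km}I^r_{k-m}(s-mV_0)\le C^{km}\tau^{1-(k-m)^2}I_{k-m}(s-mV_0/2)\le C^{km}\tau^{-k^2/5}I_k(s).
\]
Here $\log\tau\geq mV_0/(8ds)$. Put $\delta=V_0/(120d)$. If $\gamma$ is small, the last expression is at most $e^{-2m\delta k^2/s}I_k(s)$. Summing over $m$ proves (\ref{outlier}).

In particular $I_k^r\geq I_k/2$ on $(0,\gamma k]$. The two cases of (\ref{dil}) then give (\ref{growth}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{tail}]
Put
\[
L=x\log x,\qquad s_*=\frac{x}{2d\log x},\qquad\Gamma=\{k:|k-x-s_*|\le10\eps s_*\},\qquad q_k(s)=\frac{c_k}{k!}I_k(s).
\]

\emph{Step 1: the dominant number of points.} Let $A_k=q_k(k-x+1)$. It vanishes for $k\le x-1$. For $x-1<k\le(1+\gamma/2)x$, write $s=k-x+1$. We combine (\ref{ck}), (\ref{add}) and (\ref{growth}).

If $s\geq(1+5\eps)s_*$, then
\[
\frac{A_{k+1}}{A_k}\le e^{-2k\log k+Ck}\,\frac{I_k(s+1)}{I_k(s)}\le\exp\Big(-2k\log k+Ck+\frac{k^2}{(1-\eps)ds}\Big)\le e^{-\eps L}.
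\]
If $s\le(1-5\eps)s_*$, take $\eta=\eps$ in (\ref{add}) and $s'=\min(2s,s+1-\eps)$ in (\ref{growth}). This gives
\[
\frac{A_{k+1}}{A_k}\geq e^{-2k\log k-Ck}\,\frac{I_k(s')}{I_k(s)}\geq\exp\Big(2L\Big[\frac{1-\eps}{(1+\eps)(1-5\eps)}-1-o(1)\Big]\Big)\geq e^{\eps L}.
\]
Each of these two ranges overlaps $\Gamma$ in at least $4\eps s_*$ values of $k$. Hence, for some $\delta'>0$,
\begin{equation}\label{conc}
\sum_{k\notin\Gamma,\ k\le(1+\gamma/2)x}A_k\le e^{-\delta'x^2}\sum_{k\in\Gamma}A_k .
\end{equation}
For $k\in\Gamma$ and $-1\le u\le u'\le1$, the bound (\ref{growth}) also gives
\begin{equation}\label{lip}
q_k(k-x+u')\le2e^{4(u'-u)L}q_k(k-x+u).
\end{equation}

\emph{Step 2: reduction to narrow clusters.} For a cluster $Q$ with $k$ points and for $y\in Q$, put
\[
X_y=\sum_{z\in Q}\phi(z-y)=k-\sum_{z\in Q}V(z-y),\qquad\Xi(Q)=\Big(\sum_{y\in Q}X_y^n\Big)^{1/n}.
\]
The terms of (\ref{g}) with $x_0=y$ add up to $X_y^n$ times the probability that $n$ independent samples from the weights $\phi(z-y)/X_y$ cover $Q\setminus\{y\}$. So $g\le\Xi^n$. If $Q$ has diameter at most $4r$, every weight is at least $1/(2k)$. If moreover $k\le2x$, it follows that
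\begin{equation}\label{cover}
g(Q)\geq(1-2xe^{-x/4})\,\Xi(Q)^n .
\end{equation}

Call $Q$ \emph{good} if $|Q|\in\Gamma$ and its diameter is at most $2r$. Let $\eta=\min(1,\delta/16)$ and $M=\sum_{k\in\Gamma}q_k(k-x-\eta)$. Restricting all $z_i$ to $[0,1/\log x]$ and using (\ref{ck}) and (\ref{leg}), we get
\begin{equation}\label{M}
M\geq e^{-(1+o(1))x^2\log x}.
\end{equation}
We claim that, uniformly in $|x'-x|\le\eta/2$, we have $p(x')\geq M/4$ and the clusters that are not good contribute $o(M)$ to $p(x')$.

For $k\in\Gamma$, a configuration $(0,z)$ counted in $I_k^r(k-x-\eta)$ is good and has $X_0>x+\eta$. By (\ref{cover}) it satisfies $g>(x')^n$. The lower bound on $p(x')$ now follows from Lemma \ref{vdm} and (\ref{outlier}).

Conversely, suppose that $g(Q)>(x')^n$ and $k=|Q|\le2x$. Then some $y\in Q$ satisfies $Q\subset[y-R,y+R]$ and $kX_y^n>(x')^n$. Since $n\geq x^2$, this forces $X_y>x-\eta$. By Lemma \ref{vdm}, the $k$-point clusters therefore contribute at most $kq_k(k-x+\eta)$ to $p(x')$. There are three kinds of clusters that are not good.
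\begin{itemize}
\item Those with $k\in\Gamma$ and diameter greater than $2r$ have a point at distance more than $r$ from $y$. By (\ref{outlier}) and (\ref{lip}), they contribute at most $4xe^{-\delta L+8\eta L}M$.
\item Those with $k\notin\Gamma$ and $k\le(1+\gamma/2)x$ contribute at most $4xe^{-\delta'x^2+8L}M$, by (\ref{conc}) and (\ref{lip}).
\item Those with $k>(1+\gamma/2)x$ contribute $o(M)$, by (\ref{mass}) and (\ref{M}).
\end{itemize}
This proves the claim. Together with (\ref{M}), and with (\ref{mass}) for $k\in\Gamma$, it gives $\log p(x)\sim-x^2\log x$.

\emph{Step 3: dilation.} Let $Q$ be good, let $k=|Q|$, and let $\frac12\le\tau\le2$. Evaluate $X_y$ and $\Xi$ at $\tau Q$. Then
\[
-\frac{d\,\Xi}{d\log\tau}=\sum_{y\in\tau Q}\Big(\frac{X_y}\Xi\Big)^{n-1}\sum_{z\in\tau Q}(z-y)V'(z-y).
\]
By (\ref{r}), the inner sum is within a factor $1\pm\eps$ of $d(k-X_y)\geq0$. Moreover,
\[
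\sum_y\Big(\frac{X_y}\Xi\Big)^{n-1}(k-X_y)=k\sum_y\Big(\frac{X_y}\Xi\Big)^{n-1}-\Xi\in[k-\Xi,\ k-\Xi+1],
\]
because $1\le\sum_y(X_y/\Xi)^{n-1}\le k^{1/n}\le1+1/k$. Put $\tau=e^{-\sigma/x^2}$ and recall that $k\in\Gamma$. We see that $\Xi(\tau Q)$ is nondecreasing in $\sigma$, and that
\[
\frac{1-12\eps}{2L}\le\frac{d\,\Xi}{d\sigma}\le\frac{1+12\eps}{2L}\qquad\text{whenever }|\Xi-x|\le1 .
\]

Fix real $t_1,t_2$ and take $\sigma=2(t_2-t_1)+(40|t_2-t_1|+4)\eps$. If $g(Q)>(x+t_1/L)^n$, then $\Xi(Q)>x+t_1/L$. The bounds on the derivative give $\Xi(\tau Q)>x+(t_2+\eps)/L$. By (\ref{cover}), $g(\tau Q)>(x+t_2/L)^n$.

By Lemma \ref{vdm}, $\rho(\tau Q)\geq(1-\eps)\tau^{k(k-1)}\rho(Q)$. The Jacobian of $z\mapsto\tau z$ is $\tau^{k-1}$, and $\tau^{k^2-1}\to e^{-\sigma}$ uniformly in $k\in\Gamma$. With Step 2 this gives
\[
\liminf\frac{p(x+t_2/L)}{p(x+t_1/L)}\geq(1-\eps)e^{-\sigma}.
\]
Let $\eps\to0$, and then exchange $t_1$ and $t_2$. The ratio converges to $e^{-2(t_2-t_1)}$. The convergence is locally uniform because $p$ is monotone.
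\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
The case $\lambda<1$ is contained in Theorem \ref{main1}(i). Let $\lambda\geq1$, and put $\alpha_N=2\log N/n$, so that $\alpha_N\to\alpha=2/\lambda\in[0,2]$. Define
\[
\nu(B)=\rho\{g>B\}=2\pi Np(B^{1/n}),\qquad b=\inf\{B>0:\nu(B)\le1\}.
\]
Since $\kappa_N^2=o(n)$, Proposition \ref{tail} applies whenever $x$ is of order $\kappa_N$. Its first assertion gives $b^{1/n}\sim\kappa_N$. Its second assertion gives $\nu(b)\to1$, and then
\begin{equation}\label{rv}
\nu(bu^{1/\alpha_N})\to1/u\qquad\text{locally uniformly in }u>0 .
\end{equation}

Suppose that $B=B_N$ satisfies $B^{1/n}\sim\kappa_N$. Proposition \ref{tail} also shows that $\nu(y/e)\le e^{\alpha+o(1)}\nu(y)$, uniformly in $e^{-n}B\le y\le B$. Iterating, we obtain for every fixed $\alpha'>\alpha$ and large $N$
\begin{equation}\label{potter}
\nu(wB)\le e^{\alpha'}w^{-\alpha'}\nu(B),\qquad e^{-n}\le w\le1 .
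\end{equation}
For $w<e^{-n}$ we use $\nu\le CN$.

Write $g_B=g\one_{\{g\le B\}}$. Then $\Prob(S_N\neq U(g_B))\le\nu(B)$. For each fixed $K$ we have $\omega(g_B)\le CNK^{2n+2}+2^{-K}v(g_B)$. Since $b^{1/n}\to\infty$ and $N\le e^{2n}$, it follows that for any sequence $B$,
\begin{equation}\label{om}
\omega(g_B)=o\big(b^2+v(g_B)\big).
\end{equation}

\emph{The case $1<\lambda<\infty$.} By (\ref{rv}), the image of $\rho$ under $g/b$ converges vaguely on $(0,\infty)$ to $\alpha u^{-\alpha-1}du$. Choose $\alpha'\in(\alpha,2)$. For $0<\eps\le1$, the bound (\ref{potter}) gives
\[
b^{-2}v(g_{\eps b})\le\int_0^\eps2w\,\nu(wb)\,dw\le CNe^{-2n}+C\eps^{2-\alpha'}.
\]
Fix $T>1$. Then $v(g_{Tb})=O(b^2)$, and $\omega(g_{Tb})=o(b^2)$ by (\ref{om}). Put $a_N=\int g_b\,d\rho$ and $b_N=b$. By (\ref{chf}), the characteristic function of $(U(g_{Tb})-a_N)/b$ converges to (\ref{stable}) with the integral restricted to $(0,T)$. Since $\nu(Tb)\to T^{-\alpha}$, letting $T\to\infty$ proves (ii).

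\emph{The case $\lambda=1$.} Now the vague limit is $2u^{-3}du$. As $\int_0^1u^{-1}du$ diverges, $v(g_b)/b^2\to\infty$. Choose $B$ with $b=o(B)$ and $B^2=o(v(g_b))$. Then $\nu(B)\to0$ and $\sup g_B^2=o(v(g_B))$, and (\ref{om}) gives $\omega(g_B)=o(v(g_B))$. Corollary \ref{lind} proves (i), with $a_N=\int g_B\,d\rho$ and $b_N=\sqrt{v(g_B)}$.

\emph{The case $\lambda=\infty$.} Fix $u>0$ and let $B=bu^{1/\alpha_N}$, so that $B^{1/n}\sim\kappa_N$. Since $\alpha_N\to0$, (\ref{rv}) gives $\nu(wB)\to1/u$ for every fixed $w>0$. By (\ref{potter}) with $\alpha'=1/2$ and dominated convergence,
\[
\frac{\E U(g_B)}{B}=\int_0^1\big(\nu(wB)-\nu(B)\big)\,dw\to0 .
\]
Let $h=\one_{\{g>B\}}$. A cluster with $g>B$ has at least $B^{1/(n+1)}\to\infty$ points, so $\omega(h)\to0$. By (\ref{chf}), $U(h)$ converges in distribution to a Poisson variable with mean $1/u$. Therefore
\[
\Prob(S_N\le B)=\Prob(U(h)=0)+o(1)\to e^{-1/u},
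\]
which is the limit in (iii) with $b_N=b$.

Let $F_N^{-1}$ be the quantile function of $S_N$. The limit just proved implies that $F_N^{-1}(\beta')/F_N^{-1}(\beta)\to\infty$ whenever $0<\beta<\beta'<1$. Suppose that an affine normalization of $S_N$ had a nondegenerate limit. Take continuity points $\beta_1<\beta_2<\beta_3$ of the limiting quantile function, with different values at $\beta_1$ and $\beta_2$. Then
\[
\frac{F_N^{-1}(\beta_3)-F_N^{-1}(\beta_1)}{F_N^{-1}(\beta_2)-F_N^{-1}(\beta_1)}
\]
would remain bounded, which is a contradiction. This proves (iii).

It remains to prove the last assertion. All of the arguments above apply along subsequences. If $\limsup n/\log N\le1$, then by (i) the infimum, over all affine normalizations of $S_N$, of the L\'evy distance to $N(0,1)$ tends to zero. Otherwise $n/\log N\to\lambda>1$ along a subsequence. A Gaussian limit is then excluded by (iii) if $\lambda=\infty$, and by (ii) and the convergence of types theorem if $\lambda<\infty$.
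\end{proof}

\end{document}
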